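# THE LEAST NORM SOLUTION OF A LINEAR PROGRAM AT A LINEAR RATE DETERMINED BY ITS MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least 2-norm solution of a solvable linear program also solves a quadratic perturbation of it, provided that the perturbation parameter lies below an unknown threshold $\varepsilon^*\le 1$. Relaxation methods become very slow as this parameter decreases. Scale the data to norm at most one, and let $\chi\ge1$ bound the norms of the inverses of the nonsingular square submatrices of the constraint matrix.

We give a sparsity-preserving method which, given $\chi$ but not $\varepsilon^*$, comes within $\delta$ of the least norm solution in $O(\chi\log(\chi/\varepsilon^*\delta))$ sweeps over the matrix. The constant is absolute, and no constraint qualification or strict complementarity is assumed. A sweep multiplies the matrix and its transpose by logarithmically many vectors, and by only two after finitely many sweeps. For the linear program itself, the primal and dual residuals can be halved every $O(\chi)$ sweeps from the start, whatever the cost and right-hand side. Our basic method uses $\chi$ only through a "crossing" property. On programs with that property, equality constraints being allowed, we prove a matching lower bound for deterministic methods.

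AMS (MOS) Subject Classifications: 90C05, 90C20, 90C25, 90C60

Key Words: Linear programming, Least norm solution, First-order methods, Linear convergence

## SIGNIFICANCE AND EXPLANATION

Methods that only multiply by the matrix of a large linear program can stall for a very long time because of near ties in the costs or the right-hand side. Such stalls are removed by running one simple iteration at several scales at once, and passing primal information in one direction and dual information in the other.

## 1. INTRODUCTION

Mangasarian and Meyer [2], [3] showed that a small quadratic perturbation of a linear program has the least 2-norm solution of that program as its minimizer. The perturbed problem can be solved by SOR algorithms which preserve sparsity [4]. Lucidi [1] singled out two obstacles to this approach: the threshold $\varepsilon^*$ for the parameter $\varepsilon$ is unknown, and a cautious choice of $\varepsilon$ makes SOR very slow. He removed the first by solving two perturbed problems side by side and adjusting $\varepsilon$ automatically. His convergence theorem assumes linearly independent active constraints and strict complementarity, and it does not bound the number of sweeps.

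The second obstacle appears already for $\max\{x: x\le2,\ x\le1,\ x\ge0\}$. Start the LPSOR algorithm of [1] at zero with $\omega=1$. After $k\le1/\varepsilon-1$ sweeps its multipliers are $(1-(k+1)\varepsilon,\ k\varepsilon)$, while the correct ones are $(0,1-\varepsilon)$.

Linear convergence without regularity assumptions has since been proved for SOR [5] and for restarted primal-dual methods [6], but with constants that depend on the cost and the right-hand side. Even for totally unimodular matrices, the bound of Hinder [7] is proportional to the largest entry of these vectors. The result closest to ours is that of Cole, Hertrich, Tao and Végh [8], whose first-order method depends on these vectors only logarithmically. Its iteration bound is cubic in a circuit imbalance of $[A,I]$, cubic in $\log(1/\delta)$, and polynomial in the dimensions. It does not single out the least norm solution. Exact algorithms whose operation count depends on the matrix alone are known for separable quadratic programs [9], but they are not restricted to products with that matrix.

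In this paper we obtain a true linear rate, with no dimension factor, governed by

$$\chi(A)=\max\{\|B^{-1}\| : B \text{ is a nonsingular square submatrix of } A\}.$$

This number is at most $m$ times the circuit imbalance of $[A,I]$. For scaled data the results are as follows.

* The residuals of a solvable linear program are reduced to $\delta$ in $O(\chi\log(1/\delta))$ sweeps, each involving $O(\log(1/\delta))$ vectors. A corresponding bound holds for every solvable separable convex program (Theorem 3).
* Given $\chi$, the least norm solution is found within $\delta$ in $O(\chi\log(\chi/\varepsilon^*\delta))$ sweeps. The parameter $\varepsilon$ is adjusted automatically and only finitely often (Theorem 4).
* Suppose an exact parameter $\varepsilon\le\chi^{-2}$ is given. On programs having the crossing property of section 3 with constant $\chi$, the number of sweeps needed by deterministic black-box methods is $\Theta(\chi\log(1/\varepsilon\delta))$ (Theorem 5).

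The idea is the following. A small change in the right-hand side moves the primal solution only slightly, although it may move the dual solution far. For the cost the roles are reversed. So no single approximate solution is a reliable warm start. A reliable one is obtained by taking the primal part of one approximate solution and the dual part of another, computed at different scales. This allows all the scales to advance in the same sweep.

One-sided proximity bounds are classical [15], [16], as is the nested scaling of costs and capacities [17]. Parallel copies of a first-order method which pass points in one direction were used by Renegar and Grimmer [18]. What we add is the two-way exchange and the bounds that follow from it.

Section 2 describes the inner iteration, section 3 the perturbation results, section 4 the algorithms and section 5 the lower bound.

All norms are 2-norms unless marked otherwise, $A$ is a real $m\times n$ matrix, $x_+$ is the positive part of $x$, and $0<\delta<1$. Arithmetic is exact. A *sweep of width* $w$ multiplies at most $w$ vectors by $A$ and then at most $w$ vectors by $A^T$. In our algorithms both products can be formed in one pass over the rows of $A$.

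## 2. A RELAXATION ALGORITHM FOR SEPARABLE PROGRAMS

Let $f$ on $R^n$ and $g$ on $R^m$ be separable closed proper convex functions, and let $\|A\|\le1$. The optimality conditions of $\min f(x)+g^*(Ax)$ are $0\in T(x,u)$, where $T$ is the maximal monotone operator

$$T(x,u)=(\partial f(x)+A^Tu,\ \partial g(u)-Ax). \tag{1}$$

We call $(x,u,p,q)$ a *certified point* if $(p,q)\in T(x,u)$. We call $p$ and $q$ its *residuals*, and we write $z=(x,u)$.

**AR algorithm** (anchored relaxation)

Choose an anchor $z^0$ and tolerances $\alpha,\beta>0$, and put $\tau=\alpha/\beta$. Having $z^\ell$, compute

$$\begin{aligned}
\bar x&=(2\tau I+\partial f)^{-1}(2\tau x^\ell-A^Tu^\ell),\\
\bar u&=(2\tau^{-1}I+\partial g)^{-1}(2\tau^{-1}u^\ell+A(2\bar x-x^\ell)),\\
p&=2\tau(x^\ell-\bar x)-A^T(u^\ell-\bar u),\\
q&=2\tau^{-1}(u^\ell-\bar u)-A(x^\ell-\bar x).
\end{aligned}$$

If $\|p\|\le\alpha$ and $\|q\|\le\beta$, stop and return $(\bar x,\bar u,p,q)$. Otherwise set

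$$z^{\ell+1}=\frac{1}{\ell+2}z^0+\frac{\ell+1}{\ell+2}(2\bar z-z^\ell).$$

REMARK. The two inverses act coordinate by coordinate. If $Ax$ and $A^Tu$ are carried along with every point, an iteration is one sweep of width one. The algorithm is the reflected Halpern form [11] of the primal-dual iteration [10]. In the proof below, inequality (3) is due to Lieder [12], and estimates like (2) appear in [13].

**PROPOSITION 1.**

a) Every $(\bar x,\bar u,p,q)$ is a certified point.

b) Suppose that some certified point $(\hat x,\hat u,\hat p,\hat q)$ satisfies

$$\|\hat p\|\le\alpha/4,\quad\|\hat q\|\le\beta/4,\quad\|\hat x-x^0\|\le R\beta,\quad\|\hat u-u^0\|\le R\alpha .$$

Then the algorithm stops within $11R+4$ sweeps.

c) If $\tau=1$ and $0\in T(\hat z)$, then $\|\bar z-\hat z\|\le\sqrt3\,\|z^0-\hat z\|$ at every iteration.

PROOF. a) Put

$$M=\begin{pmatrix}2\tau I&-A^T\\-A&2\tau^{-1}I\end{pmatrix},\qquad W=\begin{pmatrix}\tau I&0\\0&\tau^{-1}I\end{pmatrix}.$$

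The definitions say that $(p,q)=M(z^\ell-\bar z)\in T(\bar z)$.

b) Since $\|A\|\le1$, we have $W\preceq M\preceq3W$. By a), $\bar z=\Phi z^\ell$ with $\Phi=(M+T)^{-1}M$. Hence $\Psi=2\Phi-I$ is nonexpansive for the inner product $\langle y,z\rangle=y^TMz$, whose norm we write $|\cdot|$. Let $h_\ell=z^\ell-\Psi z^\ell$. We claim that for every $y$ and every $\ell\ge1$

$$|h_\ell|\le|y-\Psi y|+2|z^0-y|/\ell. \tag{2}$$

Let $e_\ell=z^\ell-z^0$ and $d=z^{\ell+1}-z^\ell$. The update gives

$$(\ell+2)d=-e_\ell-(\ell+1)h_\ell,\qquad(\ell+1)d=-e_{\ell+1}-(\ell+1)h_\ell .$$

Nonexpansiveness gives $\langle h_{\ell+1}-h_\ell,d\rangle\ge\frac12|h_{\ell+1}-h_\ell|^2$. Multiply this by $(\ell+1)(\ell+2)$, and use the second identity against $h_{\ell+1}$ and the first against $h_\ell$. The terms in $\langle h_{\ell+1},h_\ell\rangle$ cancel. What remains says that

$$\tfrac12\ell(\ell+1)|h_\ell|^2+(\ell+1)\langle h_\ell,e_\ell\rangle$$

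does not increase with $\ell$. This quantity vanishes at $\ell=0$, so

$$\tfrac{\ell}{2}|h_\ell|^2\le\langle h_\ell,z^0-z^\ell\rangle. \tag{3}$$

Put $h=y-\Psi y$ and $D=|z^0-y|$. Induction on the update gives $|z^\ell-y|\le D+\ell|h|/2$. Monotonicity of $I-\Psi$ gives $\langle h_\ell,y-z^\ell\rangle\le\langle h,y-z^\ell\rangle$. So (3) implies

$$\tfrac\ell2\left(|h_\ell|^2-|h|^2\right)\le D\,(|h_\ell|+|h|),$$

which proves (2).

Now let $\hat w=(\hat p,\hat q)$ and take $y=\hat z+M^{-1}\hat w$. Then $\Phi y=\hat z$, so $|y-\Psi y|=2\|\hat w\|_{M^{-1}}$. Likewise $|h_\ell|=2\|(p,q)\|_{M^{-1}}$. From (2) and $W\preceq M\preceq3W$ we obtain

$$\|(p,q)\|_{W^{-1}}\le\sqrt3\,(1+1/\ell)\,\|\hat w\|_{W^{-1}}+3\|z^0-\hat z\|_W/\ell .$$

Dividing by $\sqrt{\alpha\beta}$ gives

$$\left(\frac{\|p\|^2}{\alpha^2}+\frac{\|q\|^2}{\beta^2}\right)^{1/2}\le\frac{\sqrt6}{4}\left(1+\frac1\ell\right)+\frac{3\sqrt2\,R}{\ell}.$$

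The right side is less than one when $\ell\ge11R+2$.

c) The point $\hat z$ is fixed by $\Phi$ and $\Psi$. Hence $|\bar z-\hat z|\le|z^\ell-\hat z|\le|z^0-\hat z|$, and $I\preceq M\preceq 3I$. □

## 3. PERTURBATION OF LINEAR PROGRAMS

We consider the linear program

$$\max\ c^Tx\quad\text{s.t.}\quad x\in X=\{x:Ax\le b,\ x\ge0\} \tag{4}$$

and, for $\varepsilon\ge0$, its perturbation

$$\min\ \tfrac\varepsilon2\|x\|^2-c^Tx\quad\text{s.t.}\quad x\in X. \tag{5}$$

Unless otherwise stated, (4) is solvable and is scaled so that $\|A\|,\|b\|,\|c\|\le1$. Its least norm solution is $x^*$. For $\varepsilon>0$ the solution of (5) is $x(\varepsilon)$, and we call $\varepsilon$ *exact* if $x(\varepsilon)=x^*$.

**THEOREM 1** ([2], [3]). There is an $\varepsilon^*\in(0,1]$ such that every $\varepsilon\in(0,\varepsilon^*]$ is exact.

Problem (5) is of the kind treated in section 2, with $f(x)=\frac\varepsilon2\|x\|^2-c^Tx$ on $x\ge0$ and $g(u)=b^Tu$ on $u\ge0$. We denote its operator (1) by $T_\varepsilon$. A point is certified for $T_\varepsilon$ when $x,u\ge0$ and, for some $v,s\ge0$,

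$$p=\varepsilon x-c+A^Tu-v,\qquad q=b-Ax-s,\qquad v^Tx=s^Tu=0. \tag{6}$$

Thus $(x,u)$ is an exact primal-dual solution of (5) for the data $c+p$ and $b-q$. The AR step becomes

$$\bar x=\Big(\frac{2\tau x^\ell-A^Tu^\ell+c}{2\tau+\varepsilon}\Big)_+,\qquad\bar u=\Big(u^\ell+\frac\tau2\big(A(2\bar x-x^\ell)-b\big)\Big)_+ .$$

**DEFINITION.** An operator (1) has the *crossing property with constant* $\chi\ge1$ if the following holds. For any two certified points $(x^1,u^1,p^1,q^1)$ and $(x^2,u^2,p^2,q^2)$ there is a certified point $(\hat x,\hat u,p^1,q^2)$ with

$$\|\hat x-x^1\|\le\chi\|q^1-q^2\|,\qquad\|\hat u-u^2\|\le\chi\|p^1-p^2\|. \tag{7}$$

We say that this point is obtained by *crossing* the first point with the second. It inherits the residual $p$ of the first and the residual $q$ of the second.

**THEOREM 2.** For all separable closed proper convex $f$ and $g$, the operator (1) has the crossing property with any constant $\chi\ge\max\{1,\chi(A)\}$.

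PROOF. We first prove a linear statement. Suppose that $\xi$, $\eta$ and $r$ satisfy

$$\xi_j\ne0\Rightarrow\xi_j(A^T\eta)_j<0,\qquad\eta_i\ne0\Rightarrow\eta_i(A\xi+r)_i>0. \tag{8}$$

We claim that $\|\xi\|\le\chi\|r\|$.

Assume $\xi\ne0$, and let $\mathcal J$ and $\mathcal I$ be the supports of $\xi$ and $\eta$. Write $A'=A_{\mathcal I\mathcal J}$. By (8) there are positive diagonal matrices $D$ and $E$ with

$$A'^T\eta_{\mathcal I}=-D\xi_{\mathcal J},\qquad\eta_{\mathcal I}=E(A'\xi_{\mathcal J}+r_{\mathcal I}).$$

So $\xi_{\mathcal J}$ is the least squares solution, with weights $E$ and $D$, of the system $A'y=-r_{\mathcal I}$, $y=0$. A least squares solution with positive diagonal weights of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [14]. Here each such solution either is zero or consists of zeros and a block $-B^{-1}r'$, where $B$ is a square submatrix of $A$ and $r'$ is a subvector of $r$. The claim follows.

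For $\gamma>0$ put $T^\gamma(x,u)=T(x,u)+\gamma(x-x^1,u-u^2)$. Consider two certified points of $T^\gamma$ with the same residual $p$, whose residuals $q$ differ by $r$. Let $(\xi,\eta)$ be the difference of the two points. Monotonicity in each coordinate gives

$$-\xi_j(A^T\eta)_j\ge\gamma\xi_j^2,\qquad\eta_i(A\xi+r)_i\ge\gamma\eta_i^2 .$$

So (8) holds and $\|\xi\|\le\chi\|r\|$. If instead the residuals $q$ agree and the residuals $p$ differ by $r$, the same argument with $-A^T$ in place of $A$ gives $\|\eta\|\le\chi\|r\|$.

Since $T^\gamma$ is maximal and strongly monotone, there is a point $(x_\gamma,u_\gamma)$ with $(p^1,q^2)\in T^\gamma(x_\gamma,u_\gamma)$. Moreover

$$(p^1,\ q^1+\gamma(u^1-u^2))\in T^\gamma(x^1,u^1),\qquad(p^2+\gamma(x^2-x^1),\ q^2)\in T^\gamma(x^2,u^2).$$

Comparing $(x_\gamma,u_\gamma)$ with each of these points, we obtain

$$\|x_\gamma-x^1\|\le\chi(\|q^1-q^2\|+\gamma\|u^1-u^2\|),$$

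$$\|u_\gamma-u^2\|\le\chi(\|p^1-p^2\|+\gamma\|x^1-x^2\|).$$

Hence $(x_\gamma,u_\gamma)$ has an accumulation point as $\gamma\to0$. That point satisfies (7), and it has residuals $(p^1,q^2)$ because the graph of $T$ is closed. □

For problems (4) and (5) we fix from now on a number $\chi\ge\max\{1,\chi(A)\}$. Let $\sigma$ be the smallest positive entry of the vector $(x^*,\,b-Ax^*,\,1)$.

**COROLLARY 1.**

a) For each $\varepsilon\ge0$, $T_\varepsilon$ has a zero with $\|x\|\le\chi$ and $\|u\|\le\chi(1+\varepsilon\chi)$.

b) If $\varepsilon>0$, every certified point of $T_\varepsilon$ satisfies $\|x-x(\varepsilon)\|\le\|p\|/\varepsilon+\chi\|q\|$.

c) Let $0\le\varepsilon\le\varepsilon^*$, and let a certified point of $T_\varepsilon$ satisfy $\|x-x^*\|+\|q\|<\sigma$. Then $T_\varepsilon$ has a zero $(x^*,\hat u)$ with $\|\hat u-u\|\le\chi(\|p\|+\varepsilon\|x-x^*\|)$.

PROOF. a) Let $u'$ be feasible for the dual of (4), and let $x'\in X$. By (6), the points $(0,u',0,b)$ and $(x',0,\varepsilon x'-c,0)$ are certified. Crossing them gives a zero with $\|x\|\le\chi$ and $\|u\|\le\chi(1+\varepsilon\|x'\|)$. This $x$ is feasible, so we may repeat the argument with $x'=x$.

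b) Cross the point with a zero of $T_\varepsilon$. The result has residuals $(p,0)$, and $\|\hat x-x\|\le\chi\|q\|$. Strong convexity of $f$ gives $\varepsilon\|\hat x-x(\varepsilon)\|^2\le p^T(\hat x-x(\varepsilon))$.

c) Take $v$ and $s$ from (6). If $v_j>0$, then $x_j=0$, so $x_j^*<\sigma$ and hence $x_j^*=0$. If $u_i>0$, then $s_i=0$, so $(b-Ax^*)_i\le\|q\|+\|x-x^*\|<\sigma$ and hence $(b-Ax^*)_i=0$. Therefore $(x^*,u,\,p+\varepsilon(x^*-x),\,0)$ is certified. Now cross a zero $(x^*,u^*)$ of $T_\varepsilon$ with this point. By (7), $\hat x=x^*$. □

REMARK. Part b) holds, with the same proof, for any operator (1) which has a zero and the crossing property, and whose $f$ is $\varepsilon$-strongly convex.

## 4. ALGORITHMS FOR LINEAR PROGRAMMING

The first algorithm applies to any operator (1). It fills a triangular table of certified points $Z_{jk}=(x_{jk},u_{jk},p_{jk},q_{jk})$, $j,k\ge1$, with

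$$\|p_{jk}\|\le4^{-j},\qquad\|q_{jk}\|\le4^{-k}. \tag{9}$$

**ALGORITHM I**

For $t=2,3,\dots$ perform round $t$ as follows. For all $j,k\ge1$ with $j+k=t$ simultaneously, run the AR algorithm with tolerances $\alpha=4^{-j}$, $\beta=4^{-k}$ and anchor

$$(x_{j+1,\,k-2},\ u_{j-2,\,k+1}).$$

Let $Z_{jk}$ be the point returned. The $x$-part of the anchor is taken to be $0$ if $k\le2$, and the $u$-part is taken to be $0$ if $j\le2$.

REMARK. Both parts of the anchor come from round $t-1$, so only two rounds need to be stored. The $t-1$ runs of a round share their sweeps. The algorithm does not use the value of $\chi$.

**THEOREM 3.** Let $\|A\|\le1$. Let $T$ have the crossing property with constant $\chi$, and let $(x^\circ,u^\circ)$ be a zero of $T$. Put $\kappa=\max\{\chi,\|x^\circ\|,\|u^\circ\|\}$. Then every round of Algorithm I ends within $183\kappa$ sweeps. In particular, $Z_{jk}$ is obtained within $183\kappa(j+k)$ sweeps of width less than $j+k$.

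PROOF. Fix $j$ and $k$, and assume that the preceding round has ended. As first point take $Z_{j+1,k-2}$ if $k\ge3$, and $(x^\circ,u^\circ,0,0)$ otherwise. As second point take $Z_{j-2,k+1}$ if $j\ge3$, and $(x^\circ,u^\circ,0,0)$ otherwise. By (9),

$$\|p^1\|\le\alpha/4,\quad\|q^1\|\le16\beta,\qquad\|p^2\|\le16\alpha,\quad\|q^2\|\le\beta/4 .$$

Crossing the two points gives a certified point $(\hat x,\hat u,p^1,q^2)$. Its residuals are at most $\alpha/4$ and $\beta/4$, as Proposition 1 b) requires. It remains to bound its distance from the anchor $(x^0,u^0)$.

If $k\ge3$, then $x^0=x^1$, and (7) gives $\|\hat x-x^0\|\le\frac{65}4\chi\beta$. If $k\le2$, then $x^0=0$, $q^1=0$ and $16\beta\ge1$, so

$$\|\hat x-x^0\|\le\|x^\circ\|+\chi\beta/4\le\tfrac{65}4\kappa\beta .$$

In the same way $\|\hat u-u^0\|\le\frac{65}4\kappa\alpha$. Proposition 1 b) now applies with $R=\frac{65}4\kappa$, and $11R+4\le183\kappa$. □

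**COROLLARY 2.**

a) Applied to $T_0$, Algorithm I finds an exact primal-dual solution of (4) for data within $\delta$ of $b$ and $c$ in at most $366\chi\lceil\log_4(1/\delta)\rceil$ sweeps.

b) Let $\varepsilon\le1/\chi$ be exact, and put $J=\lceil\log_4(2/\varepsilon\delta)\rceil$. Applied to $T_\varepsilon$, Algorithm I gives $\|x_{JJ}-x^*\|\le\delta$ within $732\chi J$ sweeps.

c) Drop the scaling assumption. Let $A$ be totally unimodular of rank $r\ge1$, let $c\ne0$ be integral, and let $b\ne0$ be real. Then a point within $\delta\|b\|$ of $x^*$ is found in $O(r\|A\|\log(2mn\|c\|/\delta))$ sweeps.

PROOF. By Corollary 1 a), we may take $\kappa=\chi$ in a) and $\kappa\le2\chi$ in b). Part a) then follows from (6). For b), Corollary 1 b) bounds the error by $(1/\varepsilon+\chi)4^{-J}\le\delta$.

For c), divide $A$, $b$ and $c$ by their norms. This multiplies the solution by $\|A\|/\|b\|$. Call the new cost $c'$ and the new least norm solution $x'$. Inverses of submatrices of the original matrix have entries $0,\pm1$, so $\chi=r\|A\|$ is admissible.

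We check that $\varepsilon=1/(\sqrt n\,\chi\|c\|)$ is exact. By total unimodularity, the cone of feasible directions at $x'$ is generated by vectors $d$ with entries $0,\pm1$. If $c'^Td=0$, then $x'^Td\ge0$ because $x'$ has least norm. Otherwise $c'^Td\le-1/\|c\|$, while $\varepsilon|x'^Td|\le\varepsilon\sqrt n\,\chi=1/\|c\|$. In both cases $(\varepsilon x'-c')^Td\ge0$. So $\varepsilon$ is exact and b) applies. □

By part b), the choice $\varepsilon=\delta$ works for every $\delta\le\min\{\varepsilon^*,1/\chi\}$ and costs $O(\chi\log(2/\delta))$ sweeps.

The next algorithm chooses $\varepsilon$ by itself. Like Algorithm II of [1], it follows two problems side by side and reduces $\varepsilon$ when a test fails. Here the two problems are (5) and (4).

Put $\beta=4^{-i}$. A *state of level* $i$ consists of a number $\varepsilon>0$, a certified point $(x,u,p,q)$ of $T_\varepsilon$, and a certified point $(\tilde x,\tilde u,\tilde p,\tilde q)$ of $T_0$, such that

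$$\|p\|\le\varepsilon\chi\beta,\qquad\|q\|,\|\tilde p\|,\|\tilde q\|\le\beta,\qquad\|\tilde x-x\|\le18\chi\beta. \tag{10}$$

**ALGORITHM II**

Data: $\chi$.

Step 0: Set $i=1$.

Step 1: Set $\varepsilon=4^{-i-1}/\chi$. Apply Algorithm I to $T_\varepsilon$, and set $(x,u,p,q)=Z_{2i+1,\,i}$. Set $(\tilde x,\tilde u,\tilde p,\tilde q)=(x,u,p-\varepsilon x,q)$.

Step 2: With $\beta=4^{-i}$, run two AR algorithms simultaneously for at most $136\chi$ sweeps:

* one for $T_\varepsilon$, with anchor $(x,u)$ and tolerances $(\varepsilon\chi\beta/4,\ \beta/4)$;
* one for $T_0$, with anchor $(x,\tilde u)$ and tolerances $(\beta/4,\ \beta/4)$.

Step 3: If both runs have stopped and their results form a state of level $i+1$, accept this state, set $i=i+1$ and go to step 2. Otherwise set $i=2i$ and go to step 1.

**THEOREM 4.** Let (4) be solvable, with $\|A\|,\|b\|,\|c\|\le1$ and $\chi\ge\max\{1,\chi(A)\}$. Then:

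i) For every $L\ge1$, Algorithm II produces a state of level at least $L$ within $O(\chi L)$ sweeps of width $O(L)$.

ii) Every state of level $i$ satisfies $\|x-x^*\|\le2\chi4^{-i}+(29\chi/\varepsilon^*)^{1/2}\,2^{-i}$.

iii) Step 1 is executed only finitely often. From then on $\varepsilon$ is constant and every sweep has width at most two.

In particular, $\|x-x^*\|\le\delta$ at all times after $O(\chi\log(2\chi/\varepsilon^*\delta))$ sweeps.

PROOF. We use repeatedly that (10) and Corollary 1 give

$$\|x-x(\varepsilon)\|\le2\chi\beta,\qquad\|x(\varepsilon)\|\le\chi,\qquad\|x^*\|\le\chi. \tag{11}$$

i) In step 1 we have $\varepsilon\chi=\beta/4$. Hence (9) gives $\|p\|\le\varepsilon\chi\beta$ and $\|q\|\le\beta$, which is all that (11) needs. Then $\|p-\varepsilon x\|\le\varepsilon\chi(1+3\beta)\le\beta$. So step 1 produces a state of level $i$. By Theorem 3 with $\kappa\le2\chi$, it takes $O(\chi i)$ sweeps of width at most $3i$.

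The levels at which step 1 is executed at least double from one execution to the next. The first level that is at least $L$ is at most $2L$. Up to that moment, therefore, step 1 has taken $O(\chi L)$ sweeps in all. Each execution of step 2 is followed by an increase of the level, so step 2 has also taken $O(\chi L)$ sweeps.

ii) Put $e=\|x^*-x(\varepsilon)\|$ and $\Delta=c^T(x^*-x(\varepsilon))\ge0$. The optimality conditions of (5) at $\varepsilon$ and at $\varepsilon^*$ give

$$\varepsilon\,x(\varepsilon)^T(x^*-x(\varepsilon))\ge\Delta,\qquad\varepsilon^*\,x^{*T}(x^*-x(\varepsilon))\le\Delta .$$

Hence $e^2\le\Delta/\varepsilon^*$ (compare [20]).

To bound $\Delta$, cross $(\tilde x,\tilde u,\tilde p,\tilde q)$ with a zero of $T_0$. This gives a maximizer $\hat x$ of $(c+\tilde p)^Tx$ over $X$ with $\|\hat x-\tilde x\|\le\chi\beta$. By (10) and (11), $d=\|\hat x-x(\varepsilon)\|\le21\chi\beta$. Since $e\le2\chi$ and $\beta\le1/4$,

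$$\Delta\le c^T(x^*-\hat x)+d\le\beta\|x^*-\hat x\|+d\le\beta(e+d)+d\le29\chi\beta .$$

Together with (11), this proves ii).

iii) It suffices to show that step 3 accepts whenever $\varepsilon\le\varepsilon^*$ and $21\chi\beta<\sigma$. Indeed, if step 1 were executed infinitely often, both conditions would eventually hold for good.

Under these conditions $\|x-x^*\|\le2\chi\beta$ and $\|\tilde x-x^*\|\le20\chi\beta$. So Corollary 1 c) applies to both points of the state.

For $T_\varepsilon$ it gives a zero $(x^*,\hat u)$ with $\|\hat u-u\|\le3\varepsilon\chi^2\beta$. Proposition 1 b) then applies to the first run with $R=12\chi$, and $11R+4\le136\chi$. By Corollary 1 b), the $x$-part of the result is within $\chi\beta/2$ of $x^*$.

For $T_0$ it gives a zero $(x^*,\hat u')$ with $\|\hat u'-\tilde u\|\le\chi\beta$. Proposition 1 b) applies to the second run with $R=8\chi$. The anchor is within $\sqrt5\chi\beta$ of this zero. By Proposition 1 c), the $x$-part of the result is within $\sqrt{15}\chi\beta<4\chi\beta$ of $x^*$.

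The two $x$-parts therefore differ by at most $18\chi\beta/4$, and the results form a state of level $i+1$.

Finally, the bound in ii) is at most $\delta$ whenever $2^i\ge8\chi/\varepsilon^*\delta$. □

## 5. A LOWER BOUND

Let $\mathcal C(\chi,\varepsilon)$ be the class of solvable programs

$$\max\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\text{ in a possibly unbounded box},$$

of all dimensions, which satisfy three conditions:

* $\|A\|,\|b\|,\|c\|\le1$;
* $\varepsilon$ is exact;
* the operator (1) of the perturbed program has the crossing property with constant $\chi$, and it has a zero with $\|x\|,\|u\|\le\chi$.

A *black-box method* knows all the data except $A$. It has access to $A$ only through sweeps, whose width is bounded by a number $w$ independent of the dimensions. The proof of the next result uses a resisting oracle in the manner of Nemirovsky [19].

**THEOREM 5.** Let $\chi\ge4$ be an even integer, and let $0<\varepsilon\le\chi^{-2}$. On $\mathcal C(\chi,\varepsilon)$, Algorithm I finds the least norm solution within $\delta$ in at most $366\chi\lceil\log_4(2/\varepsilon\delta)\rceil$ sweeps. Every deterministic black-box method that does so, whatever its width, needs at least $\frac{\chi}{12}\log_4(1/\varepsilon\delta)$ sweeps on some member of the class.

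PROOF. The upper bound follows from Theorem 3 and the remark after Corollary 1. For the lower bound, suppose that a method of width $w$ always succeeds within $S$ sweeps.

*The programs.* Put $\nu=\chi/2$, $\rho=1-1/\nu$ and $N=2S+1$. Since $\nu\ge2$, we have $\rho\ge4^{-1/\nu}$. Let $m=n=(w+2)S+2$ and

$$A=\tfrac12\sum_{i=1}^Nr_i(v_i-\rho_iv_{i-1})^T .$$

Here $v_0,\dots,v_N$ and $r_1,\dots,r_N$ are orthonormal systems, and $v_0$ and $v_N$ are the first two unit vectors. We take $\rho_i=\rho$ for $i\ne S+1$ and $\rho_{S+1}=\pm\rho$. Then $\|A\|\le1$. Let $b=0$, and let the only bound be $x_1\in Y$. We use two cases:

(a) $c=v_N$ and $Y=[-1,1]$;

(b) $c=0$ and $Y=\{1\}$.

On the orthogonal complements of the two systems, the operator is $(x,u)\mapsto(\varepsilon x,0)$. There the crossing property holds by keeping the $x$ of the first point and the $u$ of the second. We may therefore work in the spans of the two systems.

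In these spans the kernel of $A$ is generated by

$$a=\sum_{i=0}^N\rho_1\cdots\rho_i\,v_i,\qquad\|a\|^2\le\nu .$$

Also $A$ has a right inverse $G$ with $v_0^TG=0$ and $\|G\|\le2/(1-\rho)=\chi$. Solving $(p,q)\in T(x,u)$ gives the unique solution

$$x=ta-Gq,\qquad u=G^T(p+c-\varepsilon x),$$

where $t$ is the projection on $Y$ of $a^T\big((p+c)/\varepsilon+Gq\big)/\|a\|^2$.

Let $\Pi$ be the orthogonal projector on the line through $a$. A change $\Delta q$ alone changes $x$ by $-(I-\theta\Pi)G\,\Delta q$ for some $\theta\in[0,1]$. A change $\Delta p$ alone changes $u$ by $G^T(I-\theta\Pi)\Delta p$ for some $\theta\in[0,1]$. This proves the crossing property with constant $\chi$.

The zero of the operator has $\|x\|\le\sqrt\nu\le\chi$. In case (a) it has $u=G^T(I-\theta\Pi)c$ with $\theta\in[0,1]$, and in case (b) it has $u=-\varepsilon G^Ta$. In both cases $\|u\|\le\chi$.

In case (a), $c^Ta=\pm\rho^N$ and the least norm solution is $\pm a$, with the sign of $\rho_{S+1}$. The parameter $\varepsilon$ is exact if $\varepsilon\nu\le\rho^N$. In case (b) the least norm solution is $a$, and every $\varepsilon$ is exact.

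*The oracle.* We choose the two systems during the run. Each new $v_i$ is a unit vector orthogonal to the earlier $v$'s and to all vectors submitted to $A$ so far. Each new $r_i$ is a unit vector orthogonal to the earlier $r$'s and to all vectors submitted to $A^T$ so far. The dimensions are large enough for this.

In sweep $s=1,\dots,S$, after the method has submitted its vectors to $A$, we choose $r_s$ and $r_{N+1-s}$. After it has submitted its vectors to $A^T$, we choose $v_s$ and $v_{N-s}$. At the end we choose $r_{S+1}$.

By these orthogonality rules, the products of sweep $s$ involve only the terms of $A$ with $i\le s$ or $i\ge N+1-s$, and only vectors already chosen. So the oracle can answer, and no answer depends on $\rho_{S+1}$. The method therefore returns the same point for both signs of $\rho_{S+1}$.

*Conclusion.* In case (a) the two solutions are at distance at least $2>2\delta$. So these programs cannot belong to the class, which means that $\varepsilon\nu>\rho^N\ge4^{-(2S+1)/\nu}$. Since $\varepsilon\le\chi^{-2}$, we have $1/(\varepsilon\nu)\ge2\varepsilon^{-1/2}$. It follows that

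$$S>\tfrac\nu4\log_4(1/\varepsilon),$$

and in particular $S\ge1$.

In case (b) the two solutions are at distance at least $2\rho^{S+1}$. So $\delta\ge\rho^{S+1}$, and

$$2S\ge S+1\ge\nu\log_4(1/\delta).$$

Adding the two bounds gives $\log_4(1/\varepsilon\delta)\le6S/\nu=12S/\chi$. □

REMARK. Theorem 5 shows optimality in terms of the crossing constant, which can be much smaller than $\chi(A)$. It does not show optimality in terms of $\chi(A)$ itself. It also counts sweeps rather than single products. Up to the entry $Z_{JJ}$, Algorithm I forms $O(\kappa J^2)$ products, and we do not know whether the second factor $J$ can be avoided uniformly in the data. Finally, $\chi(A)$ can be exponentially large, so these results do not give a polynomial-time method for general matrices.
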